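# A maximum principle for ordinary differential systems with arbitrary continuous hysteresis

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 34C55, 47J40, 49K21, 49N60.

*Key words and phrases.* Continuous hysteresis operators, Pontryagin's maximum principle, time transformation, regularity of optimal controls.

**Abstract**

We prove a maximum principle for free-endpoint control problems containing a scalar hysteresis operator that is only assumed to be continuous. The other data are smooth, the dynamics is affine and the cost is convex in the control, and a nondegeneracy condition is imposed on the speeds or accelerations available to the hysteresis input. The optimality system contains no derivative of the operator, and the state equation need not be uniquely solvable. We deduce regularity properties of normal extremals for strictly convex costs. For Lipschitz operators we remove the nondegeneracy condition and identify the multiplier.

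## 1 Introduction

Hysteresis laws are in general not differentiable, and this is the main obstacle to optimality conditions for systems that contain them. They need not even be Lipschitz continuous: if the branches of a law start quadratically at a reversal point, as in Rayleigh's law, then those of its inverse start like a square root. For the general theory we refer to Brokate and Sprekels [8].

We study the system

$$z'=f(t,z,y,u)\quad\text{in }[0,T],\qquad z(0)=z_0\in\mathbb R^N,\tag{1.1}$$

$$y=W(v),\qquad v=g(z),\tag{1.2}$$

$$u(t)\in U\subset\mathbb R^m,\tag{1.3}$$

with the cost

$$J=\int_0^T L(t,z(t),y(t),u(t))\,dt.\tag{1.4}$$

The operator $W:C[0,T]\to C[0,T]$ is continuous and causal. It is also rate independent, that is,

$$W(v\circ\theta)=W(v)\circ\theta\tag{1.5}$$

for all continuous nondecreasing surjections $\theta$ of $[0,T]$. By causality and the continuity of the outputs, (1.5) then holds for every continuous nondecreasing $\theta:[0,T]\to[0,T]$ with $\theta(0)=0$.

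Sprekels and Tiba [18] showed that continuity of $W$ suffices for the existence of optimal controls, under convexity and growth hypotheses, although a control may generate several states. To approach optimality conditions, they discretize the problem and assume that $W$ is Lipschitz.

In continuous time, maximum principles for particular scalar operators go back to Brokate [4], [5]. Later results concern the vector stop, Brokate and Krejčí [7], the stop in reaction-diffusion systems, Münch [17], and sweeping processes, see Cao et al. [9]. Brokate and Christof [6] obtained a system equivalent to Bouligand stationarity for the scalar stop, and Bagagiolo [2] developed dynamic programming for the Preisach model. The general nonsmooth theory covers Lipschitz functional dependence, Clarke and Wolenski [12], and non-Lipschitz vector fields with differentiable flows, Sussmann [20]. To our knowledge, no maximum principle has been available for the class of operators admitted in the existence theorem of [18].

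Theorem 2.1 gives such a principle. The component of the adjoint equation that would contain the derivative of $W$ is replaced by a scalar balance law. The theorem applies under either of two nondegeneracy conditions. The first holds, for instance, if the control can move the input $v$ in both directions. The second is designed for systems in which $v$ is a position, such as oscillators. The optimal input may have infinitely many reversals and intervals of rest.

The proof compares the optimal process with processes that run through the same input values at a different pace. This device has a long history. It yields the du Bois-Reymond condition for discontinuous Lagrangians, Ambrosio, Ascenzi and Buttazzo [1], Dal Maso and Frankowska [13]. It is the time transformation of Dubovitskii and Milyutin, see Dmitruk [14], and it underlies path following in robotics, Bobrow, Dubowsky and Gibson [3].

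Under our first condition the comparison problem has a regular mixed constraint, of the kind studied by Clarke and de Pinho [11]. Under the second, the constraint is irregular at every zero of $v'$. The main technical step is the estimate (2.13), which produces a bounded nontrivial multiplier in spite of this.

Section 2 contains the maximum principle. In Section 3 we derive regularity results and a finite dimensional parametrization of piecewise monotone extremals with nonvanishing speed. Section 4 treats Lipschitz operators. The examples of Section 5 show the limits of the theorem. They also show that, even for the play operator, it is not a consequence of Clarke or Bouligand stationarity.

We write $\|\cdot\|_p$ for the norm of $L^p(0,T)$, and $c,C$ for positive constants that may change from line to line.

## 2 Optimality

Throughout, $U$ is nonempty, compact and convex, and

$$f(t,z,y,u)=f_1(t,z,y)+f_2(t,z,y)u.$$

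The mappings $f_1,f_2,L$ are of class $C^2$ for all real values of their arguments, $g:\mathbb R^N\to\mathbb R$ is of class $C^3$, and $L$ is convex in $u$.

A *process* is a triplet $(u,z,y)$ satisfying (1.1)–(1.3), with $u$ measurable and $z$ Lipschitz. The process $(\bar u,\bar z,\bar y)$ is *locally optimal* if its cost $\bar J$ is minimal among all processes with $\|z-\bar z\|_\infty$ sufficiently small. We put

$$\bar v=g(\bar z),\qquad \ell=\min_{w\in U}L(T,\bar z(T),\bar y(T),w).$$

The speed of the input is given by the function

$$G_1(t,z,y,u)=\nabla g(z)\cdot f(t,z,y,u).$$

If $G_1$ does not depend on $(y,u)$, the acceleration of the input is given by

$$G_2(t,z,y,u)=\partial_tG_1(t,z)+\nabla_zG_1(t,z)\cdot f(t,z,y,u).$$

For $d=1,2$, the set $R_d(t)=G_d(t,\bar z(t),\bar y(t),U)$ is a compact interval whose endpoints are continuous in $t$. It may reduce to one point, which then counts as an endpoint. Our two conditions are:

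**(N1)** For no $t\in[0,T]$ is $0$ an endpoint of $R_1(t)$.

**(N2)** $G_1$ does not depend on $(y,u)$, and $0$ is not an endpoint of $R_2(t)$ at any $t\in[0,T]$ with $\bar v'(t)=0$.

Condition (N2) also covers systems in which the control acts only on higher derivatives of $v$. It then says that the zeros of $\bar v'$ are simple.

We use the Hamiltonian

$$H=\psi\cdot f+\lambda_0L+\eta\,G_d.\tag{2.1}$$

**Theorem 2.1** *Let $W$ be any continuous hysteresis operator, and let $(\bar u,\bar z,\bar y)$ be a locally optimal process satisfying* (N$d$), *where $d=1$ or $d=2$. Then there exist $\lambda_0\in\{0,1\}$ and $\eta\in L^\infty(0,T)$, not both zero, and Lipschitz functions $\psi:[0,T]\to\mathbb R^N$, $E:[0,T]\to\mathbb R$, such that the following relations hold almost everywhere along the process:*

$$-\psi'=H_z,\qquad E'=H_t,\qquad \psi(T)=0,\qquad E(T)=\lambda_0\ell,\tag{2.2}$$

$$H|_{u=\bar u(t)}=\min_{u\in U}H.\tag{2.3}$$

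*If $d=1$, then $\lambda_0=1$ and*

$$H=E.\tag{2.4}$$

*If $d=2$, then $\bar v'\eta$ has a Lipschitz representative, and*

$$(\bar v'\eta)'-\bar v''\eta=H-E,\qquad(\bar v'\eta)(T)=0.\tag{2.5}$$

*In this case $\lambda_0=1$ whenever the distance from $\bar v''(t)$ to the endpoints of $R_2(t)$ has a positive essential infimum.*

A process with such multipliers is called an *extremal of order $d$*. It is *normal* if $\lambda_0=1$.

**Remark.** Formal differentiation of (2.4) gives $\eta'\bar v'+H_y\bar y'=0$. For a smooth law $y=\varphi(v)$, this is the missing adjoint equation $-\eta'=H_y\varphi'(\bar v)$, multiplied by $\bar v'$. Relation (2.4) keeps its meaning when $\bar y$ is nowhere differentiable.

For an illustration, let $L=\frac12u^2+L_0(v,y)$, and suppose that $\bar u$ and $\bar y$ stay in a compact subset of the interior of the interval $U$. For the equation $v'+W(v)=u$, the theorem gives

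$$(\bar v')^2=\bar y^2+2L_0(\bar v,\bar y)-2\ell.$$

For the oscillator $v''+W(v)=u$, it gives

$$\bar v'\bar u'=\tfrac12\bar u^2-\bar u\bar y-L_0(\bar v,\bar y)+\ell\qquad\text{where }\bar v'\ne0.$$

We now prepare the proof. The assertion is local and $W$ is continuous, so we may assume that $f_1,f_2,L$ and their first derivatives are bounded for $u\in U$. To arrange this, multiply by a cutoff function of $(t,z)$ and replace $y$ by a smooth truncation of $y$. All hypotheses are preserved.

Let $X$ consist of the pairs $(\alpha,u)$, where $0\le\alpha\in L^1(0,T)$ and $u$ is measurable with values in $U$. We agree that $u=\bar u$ where $\alpha=0$. The metric

$$\|\alpha-\tilde\alpha\|_1+\|\alpha u-\tilde\alpha\tilde u\|_1$$

makes $X$ complete. Let $B_\rho$ be the closed ball of radius $\rho$ about $(1,\bar u)$.

Write $x=(\tau,z)$ and $F=(1,f)$. To $(\alpha,u)\in X$ we associate the solution of

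$$x'(s)=\alpha(s)F(x(s),\bar y(s),u(s)),\qquad x(0)=(0,z_0),\tag{2.6}$$

and the numbers

$$\delta=\tau(T)-T,\qquad I(\alpha,u)=\int_0^T\alpha L(x,\bar y,u)\,ds-\ell\delta.\tag{2.7}$$

Thus $s$ is an artificial time and $\tau$ is the physical time. The operator $W$ does not occur in (2.6). By Gronwall's lemma, $x$ in the maximum norm, and $I$, are Lipschitz functions on bounded subsets of $X$. At $(1,\bar u)$ we have $x(s)=(s,\bar z(s))$ and $I=\bar J$.

**Lemma 2.2** *Let $\varepsilon>0$. If $\rho>0$ is small enough, then every sequence $(\alpha_n,u_n)\in B_\rho$ with $\|g(z_n)-\bar v\|_\infty\to0$ satisfies*

$$\liminf_{n\to\infty}\big(I(\alpha_n,u_n)+\varepsilon|\delta_n|\big)\ge\bar J.$$

**Proof.** Replacing $\alpha_n$ by $\alpha_n+1/n$, we may assume that $\alpha_n\ge1/n$ and $(\alpha_n,u_n)\in B_{2\rho}$. Let $\theta_n:[0,T+\delta_n]\to[0,T]$ be the inverse of $\tau_n$, extended by the value $T$ for larger arguments. The function $Z_n=z_n\circ\theta_n$ solves

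$$Z_n'=f(t,Z_n,\bar y\circ\theta_n,u_n\circ\theta_n)\quad\text{in }[0,T+\delta_n].$$

The integral in (2.7) is the integral of $L$ along this solution.

On a subsequence, $\delta_n\to\delta$, $Z_n\to\hat z$ uniformly in $[0,T]$, and $u_n\circ\theta_n\to\hat u$ weakly\* in $L^\infty$, with $\hat u(t)\in U$. By hypothesis, $\bar v\circ\theta_n\to g(\hat z)$ uniformly. Hence (1.5) and the continuity of $W$ give

$$\bar y\circ\theta_n=W(\bar v\circ\theta_n)\to W(g(\hat z))=:\hat y\quad\text{in }C[0,T].$$

Put $S=\min\{T,T+\delta\}$. Since $f$ is affine in $u$, the limit satisfies (1.1)–(1.3) in $[0,S]$. Since $L$ is convex in $u$, the cost over $[0,S]$ is lower semicontinuous along the sequence.

If $\delta<0$, we redefine the limit on $(S,T]$ by continuing the solution with a constant control at which the minimum $\ell$ is attained. A continuation exists by Schauder's theorem, applied to the compact convex set of extensions of $\hat z|_{[0,S]}$ with Lipschitz constant at most $\sup|f|$.

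In all cases we obtain a process with $\|\hat z-\bar z\|_\infty\le C\rho$. For small $\rho$ its cost $\hat J$ is at least $\bar J$. Moreover, $\hat y$ is uniformly as close to $\bar y$ as we wish, because $W$ is continuous at $\bar v$.

Suppose that $\delta<0$. For small $\rho$, the cost integrand on $(S,T)$ is at most $\ell+\varepsilon$. The lower limit in the statement is therefore at least

$$\int_0^SL(t,\hat z,\hat y,\hat u)\,dt+(\ell+\varepsilon)|\delta|\ge\hat J.$$

Suppose that $\delta\ge0$. For small $\rho$, the integrand along $Z_n$ is at least $\ell-\varepsilon$ for $T<t<T+\delta_n$. The lower limit is then at least $\hat J+(\ell-\varepsilon)\delta-\ell\delta+\varepsilon\delta=\hat J$. $\square$

**Lemma 2.3** *For each $\varepsilon\in(0,1)$ there are $(\alpha,u)\in B_\varepsilon$ with state $x$, a function $\lambda\in L^\infty(0,T)$, and an absolutely continuous $Q:[0,T]\to\mathbb R^{1+N}$ with the following properties. Let $K(s,w)$ denote $Q\cdot F+L+\lambda G_1$, evaluated at $(x(s),\bar y(s),w)$. Then*

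$$-Q'=\alpha K_x(s,u(s)),\qquad|Q(T)+(\ell,0)|\le\varepsilon,\tag{2.8}$$

*and, almost everywhere on $\{\alpha>0\}$,*

$$|K(s,u(s))|\le C\varepsilon,\qquad K(s,u(s))\le\min_{w\in U}K(s,w)+C\varepsilon.\tag{2.9}$$

*The constant $C$ depends only on $U$.*

**Proof.** Take $\rho\le\varepsilon$ as in Lemma 2.2, and put

$$\Psi_n(\delta,v)=\varepsilon|\delta|+n\|v-\bar v\|_\infty,\qquad I_n=I+\Psi_n(\delta,g(z)).$$

We have $I_n(1,\bar u)=\bar J$, and $I$ is bounded on $B_\rho$. Thus $I_n\le\bar J$ implies $\|g(z)-\bar v\|_\infty=O(1/n)$, and Lemma 2.2 shows that $\inf_{B_\rho}I_n\to\bar J$.

Fix $n$ such that this infimum exceeds $\bar J-\varepsilon\rho/2$. Ekeland's principle [15] provides $(\alpha,u)\in B_{\rho/2}$ that minimizes $I_n+\varepsilon\operatorname{dist}(\cdot,(\alpha,u))$ over $B_\rho$.

Let $D$ be the convex set of measurable pairs $(a,b)$ with $|a|\le1$ and $u+b\in U$. For small $r>0$, the variation $((1+ra)\alpha,u+rb)$ belongs to $B_\rho$. Its distance from $(\alpha,u)$ is at most $Cr\int\alpha(|a|+|b|)\,ds$. The quantities $I$, $\delta$ and $v=g(z)\in C[0,T]$ have derivatives $\dot I,\dot\delta,\dot v$ at $r=0$, which are linear in $(a,b)$. Consequently,

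$$\max_{(\kappa,\mu)\in\partial\Psi_n}\Big\{\dot I+\kappa\dot\delta+\int\dot v\,d\mu+C\varepsilon\int_0^T\alpha(|a|+|b|)\,ds\Big\}\ge0\qquad\text{on }D.$$

Here $\partial\Psi_n$ is the convex subdifferential at $(\delta,g(z))$. It is weakly\* compact, and its elements satisfy $|\kappa|\le\varepsilon$.

The expression in braces is continuous and affine in $(\kappa,\mu)$ and convex in $(a,b)$. By the minimax theorem, Fan [16], the maximum and the infimum over $D$ may be interchanged. Hence a single pair $(\kappa,\mu)$ makes the expression nonnegative on all of $D$.

Put $\lambda(s)=\mu((s,T])$. Since $g(z)'=\alpha G_1$,

$$I+\kappa\delta+\int g(z)\,d\mu=\text{const}+(\kappa-\ell)\tau(T)+\int_0^T\alpha(L+\lambda G_1)\,ds.$$

Define $Q$ by the differential equation in (2.8), with $Q(T)=(\kappa-\ell,0)$. Testing the linearization of (2.6) with $Q$, we obtain

$$\int_0^T\alpha\big(aK+K_u\cdot b+C\varepsilon(|a|+|b|)\big)\,ds\ge0\qquad\text{on }D.$$

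Localization in $s$ and the convexity of $K(s,\cdot)$ give (2.9). $\square$

**Proof of Theorem 2.1.** Apply Lemma 2.3 with $\varepsilon_n\to0$, and mark the resulting objects with the index $n$. Then $\alpha_n\to1$ in $L^1$, $u_n\to\bar u$ in measure, and $x_n\to(s,\bar z)$ uniformly.

*Step 1: change of multipliers.* If $d=1$, put $P_n=Q_n$, and let $\eta_n=\lambda_n$ on $\{\alpha_n>0\}$ and $\eta_n=0$ elsewhere. If $d=2$, put

$$\xi_n=G_1(x_n),\qquad\eta_n(s)=\int_s^T\alpha_n\lambda_n\,d\sigma,\qquad P_n=Q_n-\eta_n\nabla_xG_1(x_n).$$

In both cases let $H_n(s,w)$ denote $P_n\cdot F+L+\eta_nG_d$, evaluated at $(x_n(s),\bar y(s),w)$, and let $M_n(s)=\min_UH_n(s,\cdot)$.

On $\{\alpha_n>0\}$ we have $K_n=H_n$ if $d=1$, and $K_n=H_n+\lambda_n\xi_n$ if $d=2$. Using $G_2=\nabla_xG_1\cdot F$ in the second case, we infer from (2.8), (2.9) that

$$-P_n'=\alpha_n(H_n)_x(s,u_n),\qquad \alpha_n\big(H_n(s,u_n)-M_n\big)\le C\varepsilon_n\alpha_n,\tag{2.10}$$

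and $P_n(T)\to(-\ell,0)$.

The minimum of $\eta_nG_d$ over $U$ is $\eta_n$ times an endpoint of the interval $G_d(x_n,\bar y,U)$. Wherever both endpoints have modulus at least $c$, it follows that

$$c|\eta_n|\le|M_n|+C_1(1+|P_n|),\tag{2.11}$$

with $C_1$ independent of $n$.

*Step 2: the estimate for $d=1$.* By (N1), inequality (2.11) holds throughout $[0,T]$ for large $n$. Since $|M_n|\le C\varepsilon_n$ on $\{\alpha_n>0\}$, we get $|\eta_n|\le C(1+|P_n|)$. By (2.10) and Gronwall's lemma, $P_n$ and $\eta_n$ are uniformly bounded. We put $\nu_n=1$ in this case.

*Step 3: the estimate for $d=2$.* Now $\eta_n,\xi_n,M_n$ are continuous. For large $n$, (2.9) gives

$$|M_n+\lambda_n\xi_n|\le C\varepsilon_n\le1\quad\text{a.e. on }\{\alpha_n>0\}.\tag{2.12}$$

By (N2), there is $\gamma>0$ such that (2.11) holds on $\{|\bar v'|\le\gamma\}$ for large $n$. If $\bar v'(0)\neq0$, we also require $\gamma<|\bar v'(0)|$. With $A_n=1+\|P_n\|_\infty$, we claim that

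$$\|\eta_n\|_\infty\le CA_n+\max_{\{|\bar v'|\ge\gamma\}}|\eta_n|,\tag{2.13}$$

where a maximum over the empty set is zero.

Consider the relatively open set

$$O=\{s\in[0,T]:\ |\bar v'(s)|<\gamma,\ \ c|\eta_n(s)|>C_1A_n+2\},$$

and let $\Delta$ be one of its components. Note that $T\notin O$, because $\eta_n(T)=0$.

By (2.11), $|M_n|>2$ on $\Delta$, so $M_n$ has a fixed sign there. By (2.12), the product $\lambda_n\xi_n$ has the opposite sign and modulus at least one, almost everywhere on $\Delta\cap\{\alpha_n>0\}$. Hence $\alpha_n=0$ almost everywhere on the relatively open set

$$\Delta\cap\{|\xi_n|<(1+\|\lambda_n\|_\infty)^{-1}\}.$$

Since $\xi_n'=\alpha_nG_2$, the function $\xi_n$ is locally constant on this set. Its zero set is therefore both open and closed in $\Delta$, and two cases remain.

- If $\xi_n\equiv0$ on $\Delta$, then $\alpha_n=0$ almost everywhere on $\Delta$, and $\eta_n$ is constant there.
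- If $\xi_n$ has no zero in $\Delta$, then $\eta_n'=-\alpha_n\lambda_n$ does not change sign, and $\eta_n$ is monotone on $\Delta$.

If $0\in\Delta$, the choice of $\gamma$ implies $\xi_n(0)=\bar v'(0)=0$, so the first case occurs. Thus $\sup_\Delta|\eta_n|$ is always attained at an endpoint of $\Delta$ that does not belong to $O$. This proves (2.13). We put $\nu_n=A_n+\|\eta_n\|_\infty$.

*Step 4: passage to the limit.* In both cases $|P_n'|\le C\nu_n\alpha_n$, and $\alpha_n$ converges in $L^1$. On a subsequence, therefore,

$$1/\nu_n\to\lambda_0,\qquad P_n/\nu_n\to P=:(-E,\psi)\ \text{uniformly},\qquad\eta_n/\nu_n\to\eta\ \text{weakly* in }L^\infty.$$

After division by $\nu_n$, the adjoint equation in (2.10) is linear in these three quantities, with coefficients converging in $L^1$. The same holds for the inequality

$$\alpha_n\big(H_n(s,u_n)-H_n(s,w)\big)\le C\varepsilon_n\alpha_n$$

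with fixed $w\in U$. Integrating over measurable sets, and using a countable dense set of values $w$, we obtain (2.2) and (2.3). In particular, $P$ is Lipschitz.

The weak limit of $\alpha_nH_n(s,u_n)/\nu_n$ is $H-E$. For $d=1$, this and (2.9) give (2.4). For $d=2$, we have $(\xi_n\eta_n)(T)=0$ and

$$(\xi_n\eta_n)'=\alpha_n(\eta_nG_2-\lambda_n\xi_n)=\alpha_n\big(\eta_nG_2+H_n(s,u_n)+O(\varepsilon_n)\big).$$

Integration and passage to the limit yield (2.5).

*Step 5: nontriviality.* For $d=1$ we have $\lambda_0=1$. Let $d=2$, and suppose that $\lambda_0=0$ and $\eta=0$. Then $P=0$ by (2.2), so $A_n/\nu_n\to0$.

On the relatively open set $\{|\bar v'|>\gamma/2\}$ we have $|\xi_n|\ge\gamma/4$ for large $n$. There (2.12) gives $|\eta_n'|\le C\nu_n\alpha_n$. Hence $\eta_n/\nu_n\to0$ locally uniformly on that set, and so uniformly on $\{|\bar v'|\ge\gamma\}$. By (2.13), $\|\eta_n\|_\infty/\nu_n\to0$, which contradicts the definition of $\nu_n$.

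If $\lambda_0>0$, we divide all multipliers by $\lambda_0$. Finally, if $\bar v''$ stays away from the endpoints of $R_2$, then (2.3) implies $|\eta|\le C(\lambda_0+|\psi|)$. In that case $\lambda_0=0$ would give $\psi=0$ by Gronwall's lemma, and then $\eta=0$. $\square$

## 3 Regularity

Although $\eta$ is only known to be bounded, the balance laws strongly restrict the discontinuities of the control. Statements about $\bar u$ refer to a suitable representative.

**Theorem 3.1** *Let $L$ be strictly convex in $u$, and let $(\bar u,\bar z,\bar y)$ be a normal extremal of order $d$.*

(a) *If $d=1$, there are continuous functions $u^+,u^-:[0,T]\to U$ such that $\bar u=u^+$ almost everywhere on $\{\bar v'\ge0\}$ and $\bar u=u^-$ almost everywhere on $\{\bar v'\le0\}$.*

(b) *If $d=2$, then $\bar u$ is continuous on $\{\bar v'\neq0\}$, and at every isolated zero of $\bar v'$ at which $\bar v'$ changes sign.*

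**Proof.** Insert $\bar z(t),\bar y(t),\psi(t)$ into $H$, and replace $\eta(t)$ by a real parameter $e$. Let $\hat u(t,e)$ be the unique minimizer over $U$, and let $M(t,e)$ be the minimum of $H-E(t)$. Both functions are continuous. Moreover, $M$ is concave and continuously differentiable in $e$, with

$$M_e(t,e)=G_d(t,\bar z(t),\bar y(t),\hat u(t,e)).$$

For each $t$, concavity leaves two possibilities.

(i) $M(t,\cdot)$ has at most two zeros, $M_e$ vanishes at none of them, and it has opposite signs at distinct zeros.

(ii) $M_e$ vanishes at every zero of $M(t,\cdot)$.

In case (ii), all zeros give the same $\hat u$. Indeed, $G_d$ vanishes at the minimizer belonging to one zero, so this control gives $H-E=0$ for every other zero as well.

(a) The sets

$$\{(t,e):\ |e|\le\|\eta\|_\infty,\ M(t,e)=0,\ \pm M_e(t,e)\ge0\}$$

are compact, and on each of them $\hat u$ depends only on $t$. This defines two continuous functions $u^\pm$ on compact subsets of $[0,T]$. We extend them continuously with values in the convex set $U$. By (2.3), (2.4), we have $\bar u=\hat u(t,\eta)$, $M(t,\eta)=0$ and $M_e(t,\eta)=\bar v'$ almost everywhere, which proves (a).

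(b) On $\{\bar v'\neq0\}$ the function $\eta$ is locally Lipschitz. Thus $\bar u=\hat u(t,\eta)$ is continuous there, and

$$\bar v'\eta'=M(t,\eta).$$

Let $t_0$ be an isolated zero at which $\bar v'$ changes sign. We claim that every one-sided cluster value $e$ of $\eta$ at $t_0$ satisfies $M(t_0,e)=0$.

Otherwise, on that side of $t_0$ and close to it, $\eta'$ has a fixed sign and $|\eta'|\ge c/|t-t_0|$ whenever $\eta$ lies in a small interval around $e$. As $t\to t_0$, the function $\eta$ can neither remain in this interval nor return after leaving it. This is a contradiction.

In case (ii), the continuity of $\bar u$ at $t_0$ follows at once. In case (i), the one-sided cluster sets are connected, so the limits $\eta(t_0\pm)$ exist. Then $\bar v''(t_0\pm)=M_e(t_0,\eta(t_0\pm))\neq0$. These two numbers have the same sign, because $\bar v'$ changes sign. Hence $\eta(t_0-)=\eta(t_0+)$. $\square$

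For quadratic control costs, part (a) becomes a law of elastic reflection.

**Corollary 3.2** *Let $L=L_0(t,z,y)+\frac12|u|^2$. Along a normal extremal of order one with $\bar u(t)\in\operatorname{int}U$ almost everywhere, $|\bar v'|$ has a continuous representative.*

**Proof.** The functions

$$b=f_2^\top\nabla g,\qquad a=\nabla g\cdot f_1-b\cdot f_2^\top\psi,\qquad H_0=L_0+\psi\cdot f_1-\tfrac12|f_2^\top\psi|^2$$

are continuous in $t$. By (2.3), $\bar u=-f_2^\top\psi-\eta b$. Hence $\bar v'=a-\eta|b|^2$ and $H=H_0+\eta a-\frac12\eta^2|b|^2$. Now (2.4) gives

$$(\bar v')^2=a^2+2|b|^2(H_0-E).\qquad\square$$

Theorem 2.1 does not prescribe the values at which the input reverses. The next result shows that, for piecewise monotone extremals of order one with nonvanishing speed, no further equation is missing. It holds even when (1.1), (1.2) is not uniquely solvable for every control.

**Proposition 3.3** *Let $L_{uu}$ be positive definite. Among the normal extremals of order one whose input is piecewise monotone and satisfies $\operatorname{ess\,inf}|v'|>0$, each is uniquely determined by $\psi(0)$, $E(0)$, the initial direction of $v$, and the finite string of its reversal values.*

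**Proof.** Regard $M=\min_UH-E$ as a function of $(t,z,y,\psi,E)$ and $e$. It is of class $C^1$, and the minimizer is locally Lipschitz.

For either choice of sign, concavity allows at most one zero $e$ with $\pm M_e>0$. By the implicit function theorem, this zero exists on an open set of values $(t,z,y,\psi,E)$ and is locally Lipschitz there. On a closed monotonicity interval the extremal stays in that open set, since $\eta$ is bounded and $|v'|$ is bounded away from zero.

By causality and (1.5), on such an interval $y=Y(v)$, where the continuous function $Y$ is determined by the preceding reversal values and the current direction. Taking $v$ as the independent variable, we obtain

$$\frac{d}{dv}(t,z,\psi,E)=\frac{1}{G_1}(1,f,-H_z,H_t).\tag{3.1}$$

After substitution of $Y(v)$, the zero $e$ and the minimizer, the right-hand side is continuous in $v$ and locally Lipschitz in the unknowns. The Picard–Lindelöf theorem applies on the successive monotonicity intervals. $\square$

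**Remark.** An extremal of this kind with $n$ reversals is thus described by a sign and $N+1+n$ real parameters, subject to the $N+1$ terminal conditions in (2.2). The integration of (3.1) requires only values of $W$.

## 4 Lipschitz operators

If $W$ is Lipschitz, nondegeneracy is unnecessary, and the jumps of $\eta$ can be related to the memory. We use the generalized gradient of Clarke [10]. For a locally Lipschitz functional $\Phi$ on $C[0,T]$, the set $\partial\Phi(\bar v)$ consists of the measures $\mu$ such that

$$\int\phi\,d\mu\le\Phi^\circ(\bar v;\phi):=\limsup_{v\to\bar v,\ r\downarrow0}\frac{\Phi(v+r\phi)-\Phi(v)}{r}\qquad\forall\,\phi\in C[0,T].$$

**Theorem 4.1** *Let $W$ be Lipschitz on bounded subsets of $C[0,T]$. Then every locally optimal process is a normal extremal of order one. The multipliers can be chosen so that $\eta(t)=\mu((t,T])$, where*

$$\mu\in\partial\Phi(\bar v),\qquad\Phi(v)=\int_0^Tq(t)W(v)(t)\,dt,\tag{4.1}$$

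*and $q$ is $H_y$ evaluated along the extremal.*

**Proof.** We again use the truncated data. Let $\Lambda$ be a Lipschitz constant of $W$ on a ball containing all inputs that occur below. By (1.5), $W(v)(t)=W(v(\min\{\cdot,t\}))(T)$. Thus Lipschitz inputs produce Lipschitz outputs.

Put $h=T/k$ and $s_j=jh$, and let $\pi$ denote piecewise linear interpolation at these nodes. The function $(v_0,\dots,v_k)\mapsto W(\pi v)(s_j)$ depends only on $v_0,\dots,v_j$. It has Lipschitz constant $\Lambda$ in the maximum norm, as in [18, Lemma 3.4]. Let $Y_j$ be its convolution with a fixed smooth probability density supported in $[-h,h]^{k+1}$, and set

$$W_k(v)(s)=Y_j(v(s_0),\dots,v(s_j)),\qquad s_j\le s<s_{j+1}.$$

Then $\sum_i|\partial_iY_j|\le\Lambda$, and $\|W_k(v)-W(v)\|_\infty\le Ch$ for the uniformly Lipschitz inputs under consideration.

Let $X_0\subset X$ be defined by $\frac12\le\alpha\le\frac32$ and $\int_0^T\alpha\,ds=T$. On $X_0$, replace $\bar y$ by $W_k(g(z))$ in (2.6), (2.7), and call the resulting cost $I^k$.

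With $W$ in place of $W_k$, the substitution $t=\tau(s)$ would give a process of the original problem, by (1.5). Gronwall's lemma and local optimality therefore imply, for small fixed $\rho$,

$$I^k(1,\bar u)\le\inf_{X_0\cap B_\rho}I^k+Ch.$$

Ekeland's principle gives $(\alpha_k,u_k)\to(1,\bar u)$ such that the derivative of $I^k$ in the direction $(\tilde\alpha-\alpha_k,\tilde u-u_k)$ is at least $-C\sqrt h$, for all $(\tilde\alpha,\tilde u)\in X_0$.

Along the corresponding solution, with input $v_k$, put $K=Q_k\cdot F+L+\eta_kG_1$ and $q_k=\alpha_kK_y$. Define

$$-Q_k'=\alpha_kK_x,\qquad Q_k(T)=0,\qquad\eta_k(s)=\mu_k((s,T]),$$

$$\int\phi\,d\mu_k=\sum_{j=0}^{k-1}\Big(\int_{s_j}^{s_{j+1}}q_k\,ds\Big)\sum_{i\le j}\partial_iY_j\,\phi(s_i).$$

These equations are solved backwards, one cell at a time.

For variations $\dot v,\dot y$ of the input and output, we have $\int q_k\dot y\,ds=\int\dot v\,d\mu_k$. These two terms cancel in the adjoint calculation of Lemma 2.3, which now yields

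$$\int_0^T\big((\tilde\alpha-\alpha_k)K+\alpha_kK_u\cdot(\tilde u-u_k)\big)\,ds\ge-C\sqrt h.\tag{4.2}$$

Moreover,

$$|\mu_k|((s,T])\le\Lambda\int_s^T|q_k|\,d\sigma\le C\int_s^T(1+|Q_k|+|\eta_k|)\,d\sigma.$$

By Gronwall's lemma, $|Q_k(s)|+|\eta_k(s)|\le C(T-s)$. Consequently $\|\mu_k\|\le\Lambda\|q_k\|_1\le C$.

On a subsequence, $Q_k\to(Q^0,\psi)$ uniformly and $\mu_k\to\mu$ weakly\*. By Helly's theorem we may also assume that $\eta_k\to\eta=\mu((\cdot,T])$ almost everywhere. Then $q_k\to q$ in $L^1$.

The limit of (4.2) gives (2.3) and shows that $Q^0+H$ equals a constant $c_0$. With $E=c_0-Q^0$, we obtain (2.4) and the differential equations in (2.2). Since $\psi$ and $\eta$ tend to zero at $T$, (2.3) and (2.4) give $E(T)=\ell$.

It remains to prove (4.1). Let $\theta_k$ be a continuous nondecreasing surjection of $[0,T]$ that equals $s_j$ on $[s_j,s_{j+1}-h^2]$, for $k$ large. Put

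$$\Phi_k(w)=\sum_j\Big(\int_{s_j}^{s_{j+1}}q_k\,ds\Big)W(w)(s_j).$$

By (1.5), the functional $w\mapsto\Phi_k(w)-\Phi(w\circ\theta_k)$ has Lipschitz constant at most $C(\|q_k-q\|_1+h)$, which tends to zero.

The number $\int\phi\,d\mu_k$ is a limit of averages of difference quotients of $\Phi_k$ in the direction $\pi\phi$, taken at points $w$ with $\|w-\pi v_k\|_\infty\le h$. For these points $w\circ\theta_k\to\bar v$ uniformly, and also $(\pi\phi)\circ\theta_k\to\phi$. Hence $\int\phi\,d\mu\le\Phi^\circ(\bar v;\phi)$. $\square$

**Corollary 4.2** *Let $W$ be as in Theorem 4.1, and let $L_{uu}$ be positive definite. Then every locally optimal control has bounded variation. Its input is piecewise monotone on every interval on which $\operatorname{ess\,inf}|\bar v'|>0$.*

**Proof.** The minimizer in (2.3) is a locally Lipschitz function of $(t,\bar z,\bar y,\psi,\eta)$, and these functions have bounded variation. So $\bar u$ and $\bar v'$ have bounded variation. Each change of sign contributes at least $2\operatorname{ess\,inf}|\bar v'|$ to the variation of $\bar v'$. $\square$

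## 5 Examples

We first show that the balance law contains information that is absent from the derivative of the reduced cost.

**Example 5.1** Let $T=1$, $z'=u$, $z(0)=0$, $v=z$, $U=[-4,4]$, and

$$L=\tfrac12(u-1+2t)^2-2y.$$

Let $W$ be the play operator with threshold $4$ and initial memory $-4$. Along all processes, $y(t)=\max_{[0,t]}v-4$. For $\frac12<\sigma<\frac34$, put

$$u_\sigma(t)=\begin{cases}3-4t,&t<\sigma,\\1-2t,&t>\sigma.\end{cases}$$

The corresponding input attains its maximum over $[0,t]$ only at $\min\{t,\sigma\}$. Thus the Lipschitz functional $v\mapsto\int_0^1\max_{[0,t]}v\,dt$ is Hadamard differentiable there. The map $u\mapsto v$ is compact from $L^2$ into $C[0,1]$, so $J$ is Fréchet differentiable at $u_\sigma$ in $L^2$. Its gradient is

$$u_\sigma-1+2t-2(1-t)\mathbf 1_{(0,\sigma)}=0.$$

Every $u_\sigma$ is therefore both Clarke and Bouligand stationary.

Condition (N1) holds, and (2.2), (2.3) force $\psi=0$ and $\eta=1-2t-u_\sigma$. A direct computation gives

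$$H(\sigma-)-H(\sigma+)=2(1-\sigma)(3\sigma-2)=\frac{d}{d\sigma}J(u_\sigma).$$

Hence Theorem 2.1 excludes all these controls except $u_{2/3}$, whose input is reflected from speed $\frac13$ to speed $-\frac13$.

The excluded controls are also limits of discrete local minimizers. Consider the implicit Euler scheme of [18] with nodes $t_i=ih$. For a node $t_l\in(\frac12,\frac34)$, take

$$u_i=3-4t_i+2h\quad(i\le l),\qquad u_i=1-2t_i\quad(i>l).$$

Near this control we have $y_i=z_{\min\{i,l\}}-4$. The discrete cost is thus a strictly convex quadratic function there, and its gradient vanishes at the given control. So each $u_\sigma$ is a limit of strict local minimizers of the discretized problems. For related effects of fixed grids in discontinuous systems, see Stewart and Anitescu [19].

The next example shows that, for continuous operators, the derivative of $\eta$ need not be a measure.

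**Example 5.2** Let $T=1$, $z'=u$, $z(0)=0$, $v=z$, $U=[-2,2]$ and $L=\frac12u^2+y$. Denote the largest rise and the largest fall of the input by

$$D^\pm(v)(t)=\max_{0\le s\le s'\le t}\pm\big(v(s')-v(s)\big),$$

and put $W=-\sqrt{\min\{1,D^+,D^-\}}$. This hysteresis operator is Hölder continuous with exponent $\frac12$. An optimal process exists by the direct method.

Suppose that $\bar v$ is monotone on some interval $[0,t_0]$, so that $\bar y=0$ there. Replace $\bar u$ by $1$ on $(0,r)$ and by $-1$ on $(r,2r)$. This changes the control cost and $D^\pm$ by $O(r)$, and it lowers $y$ by at least $\sqrt r$ on $(2r,t_0)$.

Any increase of $y$ elsewhere is uniformly $O(\sqrt r)$. It is pointwise $o(\sqrt r)$, since no increase is possible where $\bar y=0$. By dominated convergence, the cost decreases for small $r$, a contradiction.

Thus $\bar v$ is monotone on no interval $[0,t_0]$, and $\bar y(1)<0=\bar y(0)$. Theorem 2.1 gives $\psi=0$ and

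$$\min_{u\in U}\big(\eta u+\tfrac12u^2\big)=\bar y(1)-\bar y(t)\ge-1.$$

Hence $|\eta|\le\sqrt2$, $\bar u=-\eta$, and $\bar u^2=2(\bar y(t)-\bar y(1))$. So $|\bar u|$ has a positive limit at $t=0$, while its sign changes infinitely often. Neither $\bar u$ nor $\eta$ has bounded variation.

Under (N2), the value $\lambda_0=0$ cannot be excluded, although the endpoint is free.

**Example 5.3** Let $T=2$, $v''=u$, $v(0)=0$, $v'(0)=1$, $U=[-1,1]$, and

$$L=\tfrac12u^2+2y,\qquad W(v)(t)=\Big(\max_{[0,t]}v-\tfrac12\Big)_+^{1/2}.$$

The control $\bar u=-\mathbf 1_{(0,1)}$ gives $\bar y=0$ and the cost $\frac12$.

For any control, put $a=\int_0^1(1+u)\,dt$. Since $0\le1+u\le2$,

$$v(1)-\tfrac12=\int_0^1(1-t)(1+u)\,dt\ge\frac{a^2}{4}.$$

Thus $y\ge a/2$ on $[1,2]$. Together with $\frac12u^2\ge\frac12-(1+u)$, this gives $J\ge\frac12$. So $\bar u$ is optimal, and (N2) holds.

Here $\psi=0$ and $E=0$. If $\lambda_0=1$, then (2.5) gives $\eta=\frac12+\beta(1-t)$ on $(0,1)$ for some $\beta\in\mathbb R$, whereas (2.3) requires $\eta\ge1$ there. Hence $\lambda_0=0$. A corresponding multiplier is $\eta=(1-t)_+$.

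Finally, the theorem may fail if (N1) is violated at a single instant.

**Example 5.4** Let $T=1$, $U=\{0\}$, $z'=y$, $z(0)=0$, $v=z$, $W(v)=2\sqrt{|v|}$ and $L=-z$. The optimal state is the maximal solution $\bar z=t^2$, and $R_1(t)=\{2t\}$.

Relations (2.2), (2.4) would give $\psi=\lambda_0(t-1)$ and

$$2t(\psi+\eta)-\lambda_0t^2=-\lambda_0.$$

For bounded $\eta$, the limit $t\to0$ forces $\lambda_0=0$, and then $\eta=0$.

**Remark.** In the last example $G_1$ depends on $y$ but not on $u$, and the input speed has a zero. Our results cover this situation only for Lipschitz operators, through Theorem 4.1.

## References

[1] L. AMBROSIO, O. ASCENZI AND G. BUTTAZZO, *Lipschitz regularity for minimizers of integral functionals with highly discontinuous integrands*, J. Math. Anal. Appl., **142** (1989), pp. 301–316.

[2] F. BAGAGIOLO, *Viscosity solutions for an optimal control problem with Preisach hysteresis nonlinearities*, ESAIM Control Optim. Calc. Var., **10** (2004), pp. 271–294.

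[3] J.E. BOBROW, S. DUBOWSKY AND J.S. GIBSON, *Time-optimal control of robotic manipulators along specified paths*, Int. J. Robotics Res., **4** (1985), no. 3, pp. 3–17.

[4] M. BROKATE, *Optimale Steuerung von gewöhnlichen Differentialgleichungen mit Nichtlinearitäten vom Hysteresis-Typ*, Peter Lang, Frankfurt am Main, 1987.

[5] M. BROKATE, *Optimal control of systems described by ordinary differential equations with nonlinear characteristics of hysteresis type*, Autom. Remote Control, **53** (1992), pp. 1–33.

[6] M. BROKATE AND C. CHRISTOF, *Strong stationarity conditions for optimal control problems governed by a rate-independent evolution variational inequality*, SIAM J. Control Optim., **61** (2023); arXiv:2205.01196.

[7] M. BROKATE AND P. KREJČÍ, *Optimal control of ODE systems involving a rate independent variational inequality*, Discrete Contin. Dyn. Syst. Ser. B, **18** (2013), pp. 331–348.

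[8] M. BROKATE AND J. SPREKELS, *Hysteresis and Phase Transitions*, Springer-Verlag, New York, 1996.

[9] T.H. CAO, B.S. MORDUKHOVICH, T. NGUYEN AND T. PHUNG, *Optimal control of prox-regular sweeping processes with variable time*, arXiv:2610.13327, 2026.

[10] F.H. CLARKE, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[11] F.H. CLARKE AND M.R. DE PINHO, *Optimal control problems with mixed constraints*, SIAM J. Control Optim., **48** (2010), pp. 4500–4524.

[12] F.H. CLARKE AND P.R. WOLENSKI, *Necessary conditions for functional differential inclusions*, Appl. Math. Optim., **34** (1996), pp. 51–78.

[13] G. DAL MASO AND H. FRANKOWSKA, *Autonomous integral functionals with discontinuous nonconvex integrands: Lipschitz regularity of minimizers, DuBois-Reymond necessary conditions, and Hamilton–Jacobi equations*, Appl. Math. Optim., **48** (2003), pp. 39–66.

[14] A.V. DMITRUK, *On the development of Pontryagin's Maximum Principle in the works of A.Ya. Dubovitskii and A.A. Milyutin*, Control Cybernet., **38** (2009), pp. 923–957.

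[15] I. EKELAND, *On the variational principle*, J. Math. Anal. Appl., **47** (1974), pp. 324–353.

[16] K. FAN, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A., **39** (1953), pp. 42–47.

[17] C. MÜNCH, *Optimal control of reaction-diffusion systems with hysteresis*, ESAIM Control Optim. Calc. Var., **24** (2018); arXiv:1705.11031.

[18] J. SPREKELS AND D. TIBA, *Optimization of ordinary differential systems with hysteresis*, WIAS Preprint No. 747, Berlin, 2002.

[19] D.E. STEWART AND M. ANITESCU, *Optimal control of systems with discontinuous differential equations*, Numer. Math., **114** (2010), pp. 653–695.

[20] H.J. SUSSMANN, *Optimal control of nonsmooth systems with classically differentiable flow maps*, in: Proceedings of the Sixth IFAC Symposium on Nonlinear Control Systems, Stuttgart, 2004.
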